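\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\fp}{{\mathbb F}_p}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\RS}{{\mathcal{RS}}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Mc}{{\mathcal M}}
\newcommand{\Ec}{{\mathcal E}}
\newcommand{\Fc}{{\mathcal F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The distance distribution of Reed-Solomon codes over prime fields beyond the square-root range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Reed-Solomon code of length $n$ and dimension $k$ on an arbitrary subset of positive density in a large prime field $\fp$, with rate bounded away from $0$ and $1$. We prove that the number of codewords agreeing with a received word in exactly $r$ positions is asymptotic to its average value for all $r\le k+n/\ln^2p$, unless the word is close to a rational function with a small denominator and a numerator of degree not much above $k$. For every word of degree $k+\ell$ with $p^{1-o(1)}\le \ell\le \frac12\log_p\binom nk$, the same formula holds up to $r=k+(1-o(1))\ell$. Earlier estimates required $\ell=O(\sqrt p)$. For almost all words of a given degree we reach the sharp threshold $\ell=\log_p\binom nk$. As a consequence, every word $u$ at distance more than $n-k-n/\ln^2p$ from the code satisfies an identity $Bu=A$ with $B\ne0$ in which $\deg B$ and $\deg A-k$ are at most $(1+o(1))n/\ln^2p$.
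\end{abstract}

\section{Introduction}

A basic question about an error-correcting code is how many codewords lie at each distance from a received word. For Reed-Solomon codes this is a question about the zeros of polynomials with prescribed coefficients.

Let $p$ be a prime and let $D\subseteq\fp$ have $n$ elements. A \emph{word} is a function $u:D\to\fp$. We identify it with its interpolating polynomial, of degree $\deg u<n$. The Reed-Solomon code $\RS_{n,k}$ consists of the words of degree less than $k$. We write $d(u,\RS_{n,k})$ for the Hamming distance from $u$ to the code, and $N(u,r)$ for the number of codewords that agree with $u$ at exactly $r$ points. The numbers $N(u,r)$ form the \emph{distance distribution} of $u$. Their average over all words is
\[
\overline N(r)=\binom nr p^{k-r}\left(1-\frac1p\right)^{n-r}.
\]

The \emph{rank} $\rho(u)$ is the least integer $\rho\ge0$ for which there are polynomials $A$ and $B\neq0$ with
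\[
Bu=A\ \text{ on } D,\qquad \deg B\le\rho,\qquad \deg A<k+\rho .
\]
It is the least annihilating degree used by Fan \cite{Fan26}. A word of degree $k+\ell$ has rank at most $\ell+1$. If a codeword $g$ agrees with $u$ at $k+\rho(u)$ points, then $A=Bg$, so $u=g$ outside the roots of $B$. Together with interpolation, this gives
\begin{equation}\label{eq:elem}
n-k-\rho(u)<d(u,\RS_{n,k})\le n-k\qquad\text{unless } d(u,\RS_{n,k})\le\rho(u).
\end{equation}

\subsection{Deep holes and the distance distribution}

A word at distance $n-k$ is a \emph{deep hole}, and a word at distance $n-\deg u$ is \emph{ordinary}. Cheng and Murray \cite{CM07} conjectured a classification of the deep holes of standard Reed-Solomon codes. This was recently settled by Fang \cite{Fang26}, by Fan \cite{Fan26}, and for large fields by Chen and Huang \cite{CH26}. Fan also treats general evaluation sets. These results decide whether some codeword agrees with $u$ at $k+1$ points.

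Less is known about agreement $k+s$ for large $s$. Consider words of degree $k+\ell$ on $D={\mathbb F}_q$. Following the character sum method of Cheng and Wan \cite{CW07}, Zhu and Wan \cite{ZW12} obtained error distances for $\ell$ of order $\sqrt q$. Li and Wan \cite{LW20} gave a formula for $N(u,r)$ with an error term. Gao and Li \cite{GL22} sharpened this term using factorial moments, and showed in large characteristic that at any fixed rate all words with $\ell\le\gamma_0\sqrt q$ are ordinary. Gao \cite{Gao22} extended the estimates to Hayes classes, which correspond to rational functions. All these estimates apply the Weil bound to a sum over the linear polynomials $x-a$. That bound is trivial once the rank exceeds about $\sqrt q$.

In this paper we pass this limit for prime fields. Fix $0<\eps<1/2$ and assume
\begin{equation}\label{eq:H}
n\ge\eps p,\qquad \eps n\le k\le(1-\eps)n,\qquad p \text{ is sufficiently large in terms of }\eps.
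\end{equation}
The set $D$ is otherwise arbitrary. Put
\[
\Lambda=\log_p\binom nk,\qquad \eta=\frac{\ln\ln p}{\ln p},\qquad \sigma(m)=m\,(2\log_pm-1-15\eta).
\]
The number $\Lambda$ has order $p/\ln p$, and $\overline N(k+s)$ drops below $1$ at $s=(1+o(1))\Lambda$. So no asymptotic formula with main term $\overline N$ can go further. Note that $\sigma(m)=(1-o(1))m$ when $m=p^{1-o(1)}$.

We call $u$ \emph{binomial up to} $R$ if
\[
|N(u,r)-\overline N(r)|\le e^{-\sqrt p}\,\overline N(r)\qquad\text{for all integers } 0\le r\le R.
\]
We call $u$ \emph{$\eps$-rational} if there are $A$ and $B\ne0$, with $\deg B\le\eps\Lambda$ and $\deg A<k+\eps\Lambda$, such that $Bu=A$ at all but at most $\eps n$ points of $D$. Our main results are as follows.

\begin{thm}\label{thm:general}
Assume \eqref{eq:H}. Every word that is not $\eps$-rational is binomial up to $k+n/\ln^2p$.
\end{thm}

There is no upper bound on the degree or the rank of the word. By \eqref{eq:elem}, some exclusion of rational words is necessary.

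\begin{thm}\label{thm:degree}
Assume \eqref{eq:H}, and let $p^{1/2+\eps}\le\ell<n-k$.
\begin{itemize}
\item[(a)] If $\ell\le\Lambda/2$, then every word of degree $k+\ell$ is binomial up to $k+\sigma(\ell)$.
\item[(b)] Let $m=\min\{\ell,\lfloor\Lambda\rfloor\}$. All but a fraction $e^{-m}$ of the words of degree $k+\ell$ are binomial up to $k+\sigma(m)$. If $\ell=p^{1-o(1)}$, then almost all words of degree $k+\ell$ satisfy
\[
d(u,\RS_{n,k})=n-k-(1+o(1))\min\{\ell,\Lambda\}.
\]
\end{itemize}
\end{thm}

Thus the range $\ell=O(\sqrt p)$ is replaced by one of the optimal order $p/\ln p$. The next theorem is a converse to \eqref{eq:elem}.

\begin{thm}\label{thm:distance}
Assume \eqref{eq:H}. Every word of rank $\rho\ge p^{1/2+\eps}$ satisfies
\[
d(u,\RS_{n,k})\le n-k-\min\{\sigma(\rho),\ n/\ln^2p\}.
\]
In particular, if $s=p^{1-o(1)}$, $s\le n/\ln^2p$ and $d(u,\RS_{n,k})>n-k-s$, then $\rho(u)\le(1+o(1))s$.
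\end{thm}

In this range of $s$, small rank is therefore the only reason for a word to be nearly a deep hole.

\medskip
\noindent{\bf Remark.} The theorems are restricted to prime fields. Theorem~\ref{thm:degree} does not reach $r=k+\ell$, so unlike \cite{GL22} it does not assert that the words are ordinary. The range of $r-k$ in Theorem~\ref{thm:general} falls short of $\Lambda$ by a factor of order $\ln p$.

\subsection{Preliminaries}

We begin with an upper bound for $N(u,r)$ that loses only a factor $e^{o(p)}$. It comes from the hidden-derivative method of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26}, developed further by Jeronimo \cite{Jer26} and by Harsha, Kumar and Saptharishi \cite{HKS26}. Those papers bound list sizes at agreement $k+\delta n$ for fixed $\delta>0$. We need $\delta=O(1/\ln p)$, and we prove a suitable version using determinants and generating functions.

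The main task is to turn this upper bound into an asymptotic formula. For words of small rank we use the character expansion of \cite{LW20,GL22}, but we apply the Weil bound only to the non-split cofactor, and average over the characters for the linear factors. For general words we prove a bound for exponential sums over split polynomials (Theorem~\ref{thm:exp}).

We use the following notation.
\begin{itemize}
\item $\Pc_j$ is the space of polynomials over $\fp$ of degree less than $j$, with $\Pc_j=\{0\}$ for $j\le0$. The set of monic polynomials of degree $j$ is $\Mc_j$.
\item $P_S=\prod_{a\in S}(x-a)$ for $S\subseteq\fp$.
\item $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ and $e_p(y)=e^{2\pi iy/p}$.
\item $L(u,r)=\sum_{j\ge r}N(u,j)$.
\item $W_j(u)=\sum_r\binom rjN(u,r)$ counts the pairs $(g,S)$ with $g\in\Pc_k$, $|S|=j$ and $g=u$ on $S$. Its average over all words is $\overline W_j=\binom njp^{k-j}$. For $j\le k$ we have $W_j(u)=\overline W_j$. For $j\ge k$ the set $S$ determines $g$.
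\item Implied constants may depend on $\eps$, and $o(1)$ refers to $p\to\infty$.
\end{itemize}
Under \eqref{eq:H} we have
\begin{equation}\label{eq:binom}
\Lambda<\frac p{\ln p},\qquad \binom n{k+s}=p^{\Lambda}e^{O(s)}\quad(0\le s\le2\Lambda).
\end{equation}

Section~2 contains the reduction to moments and the upper bound. Section~3 treats words of small rank and Section~4 treats general words. The main results are deduced in Section~5, and Section~6 concludes.

\section{Moments, generating functions and an upper bound}

In this section $D$ is any subset of $\fp$, and $p$ is larger than an absolute constant.

\begin{lemma}\label{lem:moments}
Let $J\le n$. If $|W_j(u)/\overline W_j-1|\le e^{-2\sqrt p}$ for $k<j\le J$, then $u$ is binomial up to $J-\sqrt p$.
\end{lemma}

\begin{proof}
For $r<J$, the Bonferroni inequalities give
\[
\Bigl|N(u,r)-\sum_{j=r}^{J-1}(-1)^{j-r}\binom jrW_j(u)\Bigr|\le\binom JrW_J(u).
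\]
The same holds for $\overline N$ and $\overline W$, by averaging. Since $\binom jr\overline W_j\le\overline W_r/(j-r)!$, we get
\[
|N(u,r)-\overline N(r)|\le\overline W_r\left(e^{1-2\sqrt p}+\frac3{(J-r)!}\right).
\]
It remains to note that $\overline W_r\le4\overline N(r)$.
\end{proof}

Let $K=\fp(x)$. The next lemma is a variant of known bounds for the number of polynomial solutions of a differential equation \cite{Kop15,Jer26,HKS26}. We need a form that does not depend on the degree in $x$.

\begin{lemma}\label{lem:ode}
Let $Q\in K[Y_0,\dots,Y_\kappa]$ be nonzero of total degree $\nu<p$. At most $p^{6(\kappa+1)}$ polynomials $F\in\Pc_p$ satisfy $Q(F,F',\dots,F^{(\kappa)})=0$.
\end{lemma}

\begin{proof}
Abbreviate $Q(F,F',\dots)$ to $Q[F]$. Put $Q_0=Q$, and let $Q_{i+1}$ be the derivative of $Q_i$ with respect to the last variable occurring in it. As $\nu<p$, this sequence reaches a nonzero element of $K$ in fewer than $p$ steps. Hence each solution lies in one of fewer than $p$ sets $\Fc_i=\{F\in\Pc_p:Q_i[F]=0\ne Q_{i+1}[F]\}$.

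Fix $i$, let $Y_j$ be the last variable in $Q_i$, and put $S=Q_{i+1}$. Define derivations of $K[Y_0,\dots,Y_j]$ by
\[
\partial=\frac{\partial}{\partial x}+\sum_{h<j}Y_{h+1}\frac{\partial}{\partial Y_h},\qquad
\delta=S\,\partial-(\partial Q_i)\frac{\partial}{\partial Y_j}.
\]
Let $F\in\Fc_i$. Differentiating $Q_i[F]=0$ gives $S[F]F^{(j+1)}=-(\partial Q_i)[F]$. So $S[F]\,(B[F])'=(\delta B)[F]$ for every $B$. By induction, $F^{(h)}=B_h[F]/S[F]^{2h}$, where
\[
B_0=Y_0,\qquad B_{h+1}=S\,\delta B_h-2hB_h\,\delta S,\qquad \deg B_h\le1+2h(\nu-1).
\]
By Taylor's formula, each coefficient of $F$ is a fixed $K$-linear combination of the $F^{(h)}$ with $h<p$. As a function on $\Fc_i$, it therefore has the form $B[F]/S[F]^{2p}$ with $\deg B<2p^2$.

Every function $\Fc_i\to K$ is a polynomial over $K$ of degree less than $p^2$ in the $p$ coefficients of $F$. So it has the form $B[F]/S[F]^{2p^3}$ with $\deg B<2p^4$. Comparing dimensions over $K$ gives $|\Fc_i|\le(2p^4)^{\kappa+1}$, and we sum over $i$.
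\end{proof}

\begin{lemma}\label{lem:det}
Let $1\le k<r<n$, and let $1\le\kappa,\nu<p$ be integers with
\begin{equation}\label{eq:cond}
\nu(r-k)>\kappa nH(r/n)+3ne^{\nu/\kappa}.
\end{equation}
Then $L(u,r)\le p^{6(\kappa+1)}$ for every word $u$.
\end{lemma}

\begin{proof}
A codeword has $L(u,r)=1$, so let $\deg u=k+\ell$ with $0\le\ell<n$. Let $\Fc$ be the set of polynomials $F\in u+\Pc_k$ with at least $r$ zeros in $D$. For each $F$, mark exactly $r$ of these zeros. Suppose that $|\Fc|>p^{6(\kappa+1)}$.

Let $\mu$ range over the monomials of degree $\nu$ in $Y_0,\dots,Y_\kappa$. Give $Y_j$ the weight $j$. Write $|\mu|$ for the weight of $\mu$ and $c(\mu)$ for the exponent of $Y_0$. For $F\in K$ put $F_j=F^{(j)}/j!$ and $\mu(F)=\mu(F_0,\dots,F_\kappa)$. By Lemma~\ref{lem:ode}, the functions $F\mapsto\mu(F)$ on $\Fc$ are linearly independent over $K$. For an integer $w$ define
\[
M(w)=\sum_{|\mu|<w}1,\qquad C(w)=\sum_{|\mu|<w}c(\mu),\qquad \Omega(w)=\sum_{|\mu|<w}(w-|\mu|).
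\]
Fix $w\ge1$ and put $M=M(w)$. We can choose $M$ members of $\Fc$, indexing the rows, so that the polynomial $\Phi=\det(\mu(F))_{F,\,|\mu|<w}$ is nonzero.

\emph{The degree of $\Phi$.} Write $F=uG$. By the product rule, $\mu(F)$ equals $u^\nu\mu(G)$ plus a combination of the $\mu'(G)$ of smaller weight, with coefficients independent of $G$. Hence $\Phi=u^{\nu M}\det(\mu(G))$. Since $\deg(G-1)<-\ell$, we have $\deg G_0=0$ and $\deg G_j\le-\ell$ for $j\ge1$. Thus $\deg\mu(G)\le-\ell(\nu-c(\mu))$, and
\begin{equation}\label{eq:deg}
\deg\Phi\le\nu kM+\ell\,C(w).
\end{equation}

\emph{The zeros of $\Phi$.} Let $\omega(i)$ be the sum of the $i$ smallest weights of the monomials $\mu$. Then
\begin{equation}\label{eq:omega}
\omega(M)=wM-\Omega(w),\qquad \omega(i)\ge iv-\Omega(v)\quad\text{for every integer }v.
\end{equation}
Fix $a\in D$ and put $y=x-a$. Suppose $a$ is marked in $M_1$ rows and unmarked in $M_0$ rows. Multiply column $\mu$ by $y^{|\mu|}$. This multiplies $\Phi$ by $y^{\omega(M)}$. Every maximal minor of the unmarked rows is now divisible by $y^{\omega(M_0)}$.

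In a marked row $F=yE$ for a polynomial $E$, and
\[
y^jF_j=y\,(y^jE_j+y^{j-1}E_{j-1})\qquad(E_{-1}=0).
\]
So this row is $y^\nu$ times the row $(y^{|\mu|}\mu(E))_{|\mu|<w}$ times a fixed matrix over $\fp$. By the Cauchy-Binet formula, every maximal minor of the marked rows is divisible by $y^{\nu M_1+\omega(M_1)}$. The Laplace expansion gives
\[
\operatorname{ord}_a\Phi\ge\nu M_1+\omega(M_1)+\omega(M_0)-\omega(M).
\]
Put $\alpha=\lceil\kappa\ln\frac nr\rceil$ and $\beta=\lceil\kappa\ln\frac n{n-r}\rceil$. Using \eqref{eq:omega} with $v=w-\alpha$ and $v=w-\beta$, we obtain
\[
\operatorname{ord}_a\Phi\ge(\nu-\alpha)M_1-\beta M_0+\Omega(w)-\Omega(w-\alpha)-\Omega(w-\beta).
\]
As $a$ runs over $D$, the numbers $M_1$ sum to $rM$ and the numbers $M_0$ sum to $(n-r)M$. Comparison with \eqref{eq:deg} yields
\begin{multline}\label{eq:w}
\bigl(\nu(r-k)-\alpha r-\beta(n-r)\bigr)M(w)\\
+n\bigl(\Omega(w)-\Omega(w-\alpha)-\Omega(w-\beta)\bigr)\le\ell\,C(w).
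\end{multline}

\emph{Generating functions.} Let $z=e^{-1/\kappa}$, so that $z^\alpha+z^\beta\le1$. Multiply \eqref{eq:w} by $z^w$ and sum over $w\ge1$. The terms in $\Omega$ contribute $n(1-z^\alpha-z^\beta)\sum_w\Omega(w)z^w\ge0$. Therefore
\begin{equation}\label{eq:avg}
\nu(r-k)\le\alpha r+\beta(n-r)+\ell\,\Ex c\le\kappa nH(r/n)+n+n\,\Ex c,
\end{equation}
where $\Ex c$ is the mean of $c(\mu)$ when $\mu$ has probability proportional to $z^{|\mu|}$.

The monomials of degree $j$ have weight generating function $A_j=\prod_{i=1}^j(1-z^{\kappa+i})/(1-z^i)$. For $j\le\nu$ we have $A_{j-1}/A_j\le\theta:=(1-z^\nu)/(1-z^{\nu+\kappa})$. Hence $\prob(c\ge i)=A_{\nu-i}/A_\nu\le\theta^i$ for $i\le\nu$, and
\[
\Ex c\le\frac\theta{1-\theta}=\frac{1-z^\nu}{z^\nu(1-z^\kappa)}\le2e^{\nu/\kappa}.
\]
Now \eqref{eq:avg} contradicts \eqref{eq:cond}.
\end{proof}

\begin{prop}\label{prop:upper}
Let $u$ be a word, let $k\le r\le n$, and put $s=r-k$.
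\begin{itemize}
\item[(a)] If $s\ge p^{1/3}$ and $\min\{r,n-r\}\ge n/\ln^2p$, then
\[
L(u,r)\le(\ln p)^{6s}\left(1+\binom nrs^{-s}\right).
\]
\item[(b)] In all cases, $L(u,r)\le e^{8\eta p}\bigl(1+\binom nrp^{-s}\bigr)$.
\end{itemize}
\end{prop}

\begin{proof}
If $k\le0$ then $L(u,r)\le1$, so let $k\ge1$.

(a) Keep $s$ fixed. Let $L^*(n,r)$ be the maximum of $L(u,r)$ over all sets of size $n$ and all words, the dimension being $r-s$. It equals $1$ when $r\le s$. We have the Johnson-type inequalities
\[
L^*(n,r)\le\frac nrL^*(n-1,r-1),\qquad L^*(n,r)\le\frac n{n-r}L^*(n-1,r).
\]
To see this, mark $r$ agreements of each listed codeword $g$. Some point $a$ is marked for a fraction at least $r/n$ of the list, and we pass to the polynomials $(g-u(a))/(x-a)$. Some point is unmarked for a fraction at least $(n-r)/n$, and we delete it. So $L^*(n,r)/\binom nr$ does not decrease when one of $r$ and $n-r$ is lowered by $1$ and the other is kept.

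Put $y=s/\ln^5p$, $\kappa=\lceil s/\ln p\rceil$ and $\nu=\lfloor\kappa\ln y\rfloor$. Then $\nu\le s+\ln p<p$. Repeatedly lower the larger of $r$ and $n-r$, stopping at the first pair $(n',r')$ with $\binom{n'}{r'}\le(y/e)^s$. Each step divides the binomial coefficient by at most $2$. Hence
\begin{equation}\label{eq:shorten}
L^*(n,r)\le L^*(n',r')\max\Bigl\{1,\ 2\binom nr(e/y)^s\Bigr\}.
\end{equation}
We still have $\min\{r',n'-r'\}\ge n'/\ln^2p$. Since $2^{\min\{r',n'-r'\}}\le\binom{n'}{r'}\le p^s$, this gives $n'\le2s\ln^3p$. Using $e^{n'H(r'/n')}\le(n'+1)\binom{n'}{r'}$, we find
\[
n'H(r'/n')+\frac{3n'e^{\nu/\kappa}}\kappa\le s\ln y-s+\ln(p+1)+\frac{6s}{\ln p}<s\ln y-\ln p\le\frac{\nu s}\kappa .
\]
By Lemma~\ref{lem:det}, $L^*(n',r')\le p^{6(\kappa+1)}\le e^{7s}$. Substitution in \eqref{eq:shorten} proves (a).

(b) Let $s_0=\lceil p/\ln p\rceil$. For $s\le s_0$ the bound holds even with $\frac12e^{8\eta p}$. If (a) applies, this is because $(\ln p)^{6s}(p/s)^s\le e^{(7+o(1))\eta p}$. Otherwise $p^s\le e^{\eta p}$ or $\binom nr\le e^{\eta p}$, and we use the trivial bound $L(u,r)\le\binom nr$. For $s>s_0$ use $L(u,r)\le L(u,k+s_0)$ and $p^{s_0}>2^n$.
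\end{proof}

\noindent{\bf Remark.} Let $F$ and $R$ be polynomials, where $R$ has no root in $D$. The number of members of $F+R\,\Pc_k$ with at least $r$ zeros in $D$ is $L(-F/R,r)$. We often use Proposition~\ref{prop:upper} in this form.

\section{Words of small rank}

From now on we assume \eqref{eq:H}. Let $B$ be monic with no root in $D$, let $\ell\ge0$, and put $m=\ell+\deg B$. Two monic polynomials coprime to $B$ are \emph{equivalent} if they are congruent modulo $B$ and have the same $\ell$ coefficients after the leading one. The classes form an abelian group $\Ec$ of order at most $p^m$, with equality if $B=1$ \cite{Hay65}.

For a character $\chi$ of $\Ec$, extended by zero, let $M_j(\chi)=\sum_{h\in\Mc_j}\chi(h)$. If $\chi\ne1$, Weil's theorem says that $\sum_jM_j(\chi)z^j$ is a polynomial of degree less than $m$ whose inverse roots have modulus at most $\sqrt p$ (see \cite{Rhin72}). Thus
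\begin{equation}\label{eq:weil}
|M_j(\chi)|\le\binom{m-1}jp^{j/2}\qquad(\chi\ne1).
\end{equation}

Let $f\in\Mc_{k+m}$ be coprime to $B$, and let $u=f/B$ on $D$. The set $f+B\,\Pc_k$ consists of the members of $\Mc_{k+m}$ equivalent to $f$. Let $1\le s\le m$, $r=k+s$ and $j=m-s$. Then $W_r(u)$ counts the pairs $(S,h)$ with $S\subseteq D$, $|S|=r$, $h\in\Mc_j$ and $P_Sh$ equivalent to $f$. As in \cite{LW20,GL22,Gao22}, orthogonality gives
\begin{equation}\label{eq:char}
W_r(u)=\frac1{|\Ec|}\binom nr\sum_\chi\overline{\chi(f)}\,a(\chi)M_j(\chi),\qquad a(\chi)=\Ex_S\,\chi(P_S),
\end{equation}
where $S$ is a uniformly random $r$-subset of $D$.

\begin{prop}\label{prop:small}
Let $p^{1/2+\eps}\le m\le\Lambda/2$ and $1\le s\le\sigma(m)+\eta m$. Then $W_{k+s}(f/B)>0$. If $B=1$, then $|W_{k+s}(f)/\overline W_{k+s}-1|\le e^{-m}$.
\end{prop}

\begin{proof}
Split $D$ at random into $D_1,D_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Choose independent uniform subsets $S_i\subseteq D_i$ of sizes $r_1=\lfloor r/2\rfloor$ and $r_2=\lceil r/2\rceil$. Their union is a uniform $r$-subset of $D$. So $a(\chi)$ is the average over the splittings of $a_1(\chi)a_2(\chi)$, where $a_i(\chi)=\Ex\,\chi(P_{S_i})$.

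By Stirling's formula and \eqref{eq:binom}, $\binom{n_i}{r_i}\ge p^me^{-O(m)}\ge m^m$. The monic polynomials of degree $r_i$ in one class form a coset of $B\,\Pc_{r_i-m}$. By Proposition~\ref{prop:upper}(a), $P_{S_i}$ lies in any given class with probability at most $2(\ln^6p/m)^m$. Parseval's identity gives $\sum_\chi|a_i(\chi)|^2\le2(p\ln^6p/m)^m$. By the Cauchy-Schwarz inequality,
\[
\sum_\chi|a(\chi)|\le2\left(\frac{p\ln^6p}m\right)^m.
\]
Also $M_j(1)\ge p^j(1-\deg B/p)\ge p^j/2$. Since $p^\eta=\ln p$, the bound on $s$ gives $p^{-j/2}\le(m/(p\ln^7p))^m$. By \eqref{eq:weil}, the total contribution of the nontrivial characters to \eqref{eq:char}, divided by that of the trivial character, has modulus at most
\[
2\cdot2^mp^{-j/2}\sum_\chi|a(\chi)|\le4(2/\ln p)^m\le e^{-m}.
\]
The trivial character contributes a positive amount, which is $\overline W_r$ when $B=1$.
\end{proof}

\begin{cor}\label{cor:rank}
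If $u$ has rank $\rho$ with $p^{1/2+\eps}\le\rho\le\Lambda/3$, then some codeword agrees with $u$ at $k+\sigma(\rho)$ or more points.
\end{cor}

\begin{proof}
Take $Bu=A$ as in the definition of rank, with $B$ monic. Let $Z$ be the set of roots of $B$ in $D$, and let $g_Z\in\Pc_{|Z|}$ interpolate $u$ on $Z$. Consider the word $u'=(u-g_Z)/P_Z$ on $D\setminus Z$, with dimension $k'=k-|Z|$.

We have $Bu'=A'$, where $A'=(A-Bg_Z)/P_Z\in\Pc_{k'+\rho}$. Conversely, an identity $B_1u'=A_1$ on $D\setminus Z$ gives $B_1u=B_1g_Z+P_ZA_1$ on $D$. So $u'$ also has rank $\rho$. If $g'\in\Pc_{k'}$ agrees with $u'$ at $k'+s$ points, then $g_Z+P_Zg'$ agrees with $u$ at $k+s$ points. It therefore suffices to treat $u'$.

As $B$ has no root in $D\setminus Z$, minimality of $\rho$ shows that $A'$ and $B$ are coprime. If $\deg B<\rho$, minimality also gives $\deg A'=k'+\rho-1$. After scaling $u'$, we apply Proposition~\ref{prop:small} with $m=\rho-1$. If $\deg B=\rho$, we add a multiple of the codeword $x^{k'-1}$ to $u'$ to make $A'$ monic of degree $k'+\rho-1$. We then apply Proposition~\ref{prop:small} with dimension $k'-1$ and $m=\rho$.

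In both cases the length and the dimension have changed by $o(n)$, so the hypotheses hold with $\eps/2$. Finally, $\lfloor\sigma(m)+\eta m\rfloor-1\ge\sigma(\rho)$.
\end{proof}

For a random word of given degree there is no need to split $D$.

\begin{prop}\label{prop:var}
Let $p^{1/2+\eps}\le\ell<n-k$, and now put $m=\min\{\ell,\lfloor\Lambda\rfloor\}$. For $f$ uniform in $\Mc_{k+\ell}$ and $1\le s\le\sigma(m)+\eta m$,
\[
\Ex\,|W_{k+s}(f)/\overline W_{k+s}-1|^2\le e^{-4m}.
\]
\end{prop}

\begin{proof}
Use \eqref{eq:char} with $B=1$, so that $|\Ec|=p^\ell$ and $j=\ell-s$. The class of $f$ is uniform. By orthogonality and \eqref{eq:weil}, the left side equals
\[
p^{-2j}\sum_{\chi\ne1}|a(\chi)M_j(\chi)|^2\le\binom{\ell-1}{s-1}^2p^{-j}\sum_\chi|a(\chi)|^2 .
\]
Equivalent polynomials share their first $m$ coefficients after the leading one, and $\binom n{k+s}\ge m^m$ by \eqref{eq:binom}. So Proposition~\ref{prop:upper}(a) and Parseval's identity give $\sum_\chi|a(\chi)|^2\le2p^\ell(\ln^6p/m)^m$. Moreover $p^s\le(m/\ln^{14}p)^m$, and $\binom{\ell-1}{s-1}\le(e\ell/m)^m$ with $\ell/m=O(\ln p)$. The product of these bounds is at most $(O(1)/\ln^6p)^m$.
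\end{proof}

\section{General words}

For a word $w$ put $\lambda(w)=\sum_{a\in D}w(a)/P_D'(a)$. If $T\subseteq D$ and $a\in D\setminus T$, then $P_T(a)/P'_D(a)=1/P'_{D\setminus T}(a)$. The usual parity checks for Reed-Solomon codes on $D\setminus T$ therefore give, for $0\le j\le n-|T|$,
\begin{equation}\label{eq:dual}
\begin{split}
&\lambda(wP_TF)=0\ \text{ for all }F\in\Pc_j\\
&\qquad\iff\quad w\text{ agrees on }D\setminus T\text{ with a member of }\Pc_{n-|T|-j}.
\end{split}
\end{equation}
Let $T$ be a uniformly random subset of $D$ of size $n-k-s$. By \eqref{eq:dual} and orthogonality,
\begin{equation}\label{eq:add}
\frac{W_{k+s}(u)}{\overline W_{k+s}}=\sum_{g\in\Pc_s}\Ex_T\,e_p\bigl(\lambda(guP_T)\bigr).
\end{equation}
The term $g=0$ equals $1$. This section bounds the other terms.

\begin{thm}\label{thm:exp}
Assume \eqref{eq:H}. There is $c=c(\eps)>0$ with the following property. If $u$ is not $\eps$-rational, $1\le s\le2n/\ln^2p$ and $0\ne g\in\Pc_s$, then
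\[
\bigl|\Ex_T\,e_p(\lambda(guP_T))\bigr|\le e^{-c\eta p}.
\]
\end{thm}

Fix such $u,s,g$. Let $0<\gamma<1$ be a small constant, to be chosen in Lemma~\ref{lem:coll}. Put
\[
h=\lfloor\eps n/10\rfloor,\qquad b=\lfloor\gamma p/\ln p\rfloor,\qquad t=5b+1 .
\]
Partition $D$ into $D_0,D_1,D_2,D_3$ of sizes $n_0=n-4h$, $2h$, $h$, $h$. Choose independent uniform subsets $T_0,T_1,U,V$ of these four sets, of sizes
\[
t_0=n-k-s-h-5b,\qquad h,\qquad b,\qquad 4b .
\]
If the partition is uniformly random, the union of the four subsets is distributed as $T$. So it suffices to treat a fixed partition.

Define a linear functional on $\Pc_t$ by
\[
\phi_{T_0,T_1}(F)=\lambda(guP_{T_0}P_{T_1}F).
\]
We must estimate $\Ex\,e_p(\phi_{T_0,T_1}(P_UP_V))$. We first show that this random functional is well spread. As in the leftover hash lemma \cite{ILL89}, $T_0$ serves as a seed and we count collisions.

\begin{lemma}\label{lem:coll}
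Let $T_1'$ be an independent copy of $T_1$. If $\gamma$ is small enough in terms of $\eps$, then
\[
\prob(\phi_{T_0,T_1}=\phi_{T_0,T_1'})\le e^{9\eta p}p^{-t}.
\]
\end{lemma}

\begin{proof}
Put $B=P_{T_1}-P_{T_1'}\in\Pc_h$ and $k'=k+s+h-1$. By \eqref{eq:dual}, the two functionals are equal exactly when $gBu$ agrees on $D\setminus T_0$ with a member of $\Pc_{k'}$.

Let $0<\beta\le\eps/10$ be a constant and put $e_0=\lfloor\beta n\rfloor$. For an $e_0$-subset $E$ of $D_0$, let ${\mathcal V}_E$ be the set of $B\in\Pc_h$ such that $gBu=A$ on $D\setminus E$ for some $A\in\Pc_{k'}$. Call $B$ \emph{bad} if it lies in some ${\mathcal V}_E$.

\emph{Bad $B$ are rare.} Fix $E$, and suppose first that ${\mathcal V}_E\ne\{0\}$. For two pairs $(A_1,B_1)$ and $(A_2,B_2)$ as above, $A_1B_2-A_2B_1$ vanishes on $D\setminus E$. Its degree is less than $k+s+2h\le n-e_0$, so it is zero. Hence there are coprime $A_0$ and $B_0\ne0$ such that every pair has the form $(A_0C,B_0C)$. The polynomial $C$ must vanish on
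\[
Z=\{a\in D\setminus E:\ g(a)B_0(a)u(a)\ne A_0(a)\}.
\]
In particular $|Z|<h$, so $gB_0u=A_0$ at all but at most $\eps n$ points.

Since $u$ is not $\eps$-rational, either $\deg(gB_0)>\eps\Lambda$ or $\deg A_0\ge k+\eps\Lambda$. In both cases $\deg C<h+s-\eps\Lambda$. With $\tau=\lfloor\eps\Lambda/2\rfloor$ we conclude that
\[
{\mathcal V}_E\subseteq B_0P_Z\,\Pc_{h-|Z|-\tau}.
\]
By coprimality, the roots of $B_0$ in $D_1$ lie in $Z$. So $B_0P_Z$ has no root in $D_1\setminus Z$, whereas $P_{T_1}$ has at least $h-|Z|$ roots there. Fix $T_1'$, and apply Proposition~\ref{prop:upper}(b) on $D_1\setminus Z$ to $P_{T_1'}+B_0P_Z\Pc_{h-|Z|-\tau}$. This gives
\[
\prob(B\in{\mathcal V}_E)\le e^{8\eta p}\left(\binom{2h}h^{-1}+p^{-\tau}\right)\le e^{-2c_1n},
\]
where $c_1>0$ depends only on $\eps$. The same bound clearly holds if ${\mathcal V}_E=\{0\}$. Choose $\beta$ so small that $H(\beta)\le c_1$. A union bound over $E$ shows that $B$ is bad with probability at most $e^{-c_1n}$.

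\emph{Other $B$ rarely give a collision.} Fix a $B$ that is not bad. The members of $\Pc_{k'}$ agreeing with $gBu$ on $D\setminus D_0$ form a coset $A_*+P_{D\setminus D_0}\Pc_{k_0}$, where $k_0=k'-4h$. Consider the word $w=(gBu-A_*)/P_{D\setminus D_0}$ on $D_0$, with dimension $k_0$. Put $r_0=n_0-t_0$, so that $r_0=k_0+t\ge\eps n/2$.

The number of sets $T_0$ giving a collision is $W_{r_0}(w)$. As $B$ is not bad, $N(w,j)=0$ for $j\ge n_0-e_0$. By Proposition~\ref{prop:upper}(b),
\begin{align*}
W_{r_0}(w)&\le e^{8\eta p}\Bigl(n\binom{n_0-e_0}{r_0}+\sum_{j\ge r_0}\binom j{r_0}\binom{n_0}jp^{k_0-j}\Bigr)\\
&\le e^{8\eta p}\binom{n_0}{r_0}\Bigl(n(1-r_0/n_0)^{e_0}+p^{-t}(1+1/p)^{t_0}\Bigr).
\end{align*}
Altogether the collision probability is at most
\[
e^{-c_1n}+e^{8\eta p}\bigl(ne^{-\eps e_0/2}+3p^{-t}\bigr).
\]
The constants $c_1$ and $\beta$ do not depend on $\gamma$, and $p^t=e^{(5\gamma+o(1))p}$. The lemma follows for small $\gamma$.
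\end{proof}

Fix this $\gamma$ and put $G=\binom hb$. For each fixed $\theta>0$,
\begin{equation}\label{eq:G}
\ln\binom h{\lfloor\theta b\rfloor}=(\theta\gamma+o(1))\,\eta p .
\end{equation}
Next we show that very few functionals are biased on $P_UP_V$. We bound a high moment by solving an additive equation one summand at a time. This is modelled on the use of diminishing ranges and congruences in Waring's problem \cite{Vau97}.

\begin{lemma}\label{lem:large}
Let $\Sigma$ be the set of linear functionals $\phi$ on $\Pc_t$ with $|\Ex\,e_p(\phi(P_UP_V))|\ge2G^{-1/2}$. Then $|\Sigma|\le e^{-11\eta p}p^t$.
\end{lemma}

\begin{proof}
Put $m=\lceil6/\gamma\rceil+1$, $b'=\lfloor b/(3m)\rfloor$ and $\psi_\phi(U)=\Ex_V\,e_p(\phi(P_UP_V))$. Call a tuple $(U_1,\dots,U_m)$ of $b$-subsets of $D_2$ \emph{triangular} if there are $b'$-subsets $I_1,\dots,I_m$ of $D_2$ with
\[
I_i\cap U_i=\emptyset,\qquad I_i\subseteq U_j\quad(j>i).
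\]

Let $\phi\in\Sigma$. Since $|\psi_\phi|\le1$, at least $G^{1/2}$ sets $U$ satisfy $|\psi_\phi(U)|\ge G^{-1/2}$. By \eqref{eq:G}, $G^{1/2}>\sum_{i<mb'}\binom hi$. The Sauer-Shelah lemma \cite{Sau72} then gives a set $I\subseteq D_2$ of size $mb'$, every subset of which is $U\cap I$ for one of these $U$. Divide $I$ into $I_1,\dots,I_m$ of size $b'$, and choose $U_i$ with $U_i\cap I=I_1\cup\dots\cup I_{i-1}$. We obtain a triangular tuple with
\begin{equation}\label{eq:prod}
\prod_{i=1}^m|\psi_\phi(U_i)|^2\ge G^{-m}.
\end{equation}

Now fix a triangular tuple. By orthogonality, the average of the left side of \eqref{eq:prod} over all $\phi$ is the probability that
\[
\sum_{i=1}^mP_{U_i}\,(P_{V_i}-P_{V_i'})=0,
\]
where the $V_i$ and $V_i'$ are independent copies of $V$. On $I_i$ the terms with index greater than $i$ vanish, while $P_{U_i}$ has no zero. So the equation determines $P_{V_i}$ modulo $P_{I_i}$ in terms of $V_1,\dots,V_{i-1}$ and $V_1',\dots,V_i'$.

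The set $I_i$ is disjoint from $D_3$. By Proposition~\ref{prop:upper}(a) on $D_3$, any given residue has probability at most
\[
\xi=(\ln p)^{6b'}\left(\binom h{4b}^{-1}+(b')^{-b'}\right).
\]
Since $b'\ln b'$ has order $p$, \eqref{eq:G} gives $\xi^m\le\exp\bigl((2-4m+o(1))\gamma\eta p\bigr)$.

By Markov's inequality, \eqref{eq:prod} holds for a fraction at most $G^m\xi^m$ of the functionals. There are at most $G^m$ tuples. Hence
\[
|\Sigma|\,p^{-t}\le G^{2m}\xi^m\le\exp\bigl((2-2m+o(1))\gamma\eta p\bigr)\le e^{-11\eta p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For fixed $T_0$, the Cauchy-Schwarz inequality gives
\[
\prob(\phi_{T_0,T_1}\in\Sigma\mid T_0)^2\le|\Sigma|\;\prob(\phi_{T_0,T_1}=\phi_{T_0,T_1'}\mid T_0).
\]
Averaging over $T_0$ and using Lemmas~\ref{lem:coll} and \ref{lem:large}, we get $\prob(\phi_{T_0,T_1}\in\Sigma)\le e^{-\eta p}$. Therefore, by \eqref{eq:G},
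\[
\bigl|\Ex\,e_p(\phi_{T_0,T_1}(P_UP_V))\bigr|\le2G^{-1/2}+e^{-\eta p}\le e^{-\gamma\eta p/3}.\qedhere
\]
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $1\le s\le2n/\ln^2p$. Then $s\ln p=o(\eta p)$, so \eqref{eq:add} and Theorem~\ref{thm:exp} give
\begin{equation}\label{eq:Wgen}
\left|\frac{W_{k+s}(u)}{\overline W_{k+s}}-1\right|\le p^se^{-c\eta p}\le e^{-2\sqrt p}.
\end{equation}
Apply Lemma~\ref{lem:moments} with $J=k+\lfloor2n/\ln^2p\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Scaling a word does not change its distance distribution, so we may take it monic. Let $m=\min\{\ell,\lfloor\Lambda\rfloor\}$ and $J=k+\lfloor\sigma(m)+\eta m\rfloor$. Then $J-\sqrt p\ge k+\sigma(m)$. Part (a) follows from Proposition~\ref{prop:small} with $B=1$ and Lemma~\ref{lem:moments}.

For (b), combine Proposition~\ref{prop:var} with Chebyshev's inequality. Outside a fraction $me^{-2m}\le e^{-m}$ of the words, we have $|W_j(u)/\overline W_j-1|\le e^{-m}$ for all $k<j\le J$. Lemma~\ref{lem:moments} gives the first assertion. These words also satisfy $d(u,\RS_{n,k})\le n-J$, which is the required upper bound on the distance when $\ell=p^{1-o(1)}$.

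For the lower bound, we always have $d(u,\RS_{n,k})\ge n-k-\ell$. Suppose that $\ell\ge s:=\lceil(1+\eta)\Lambda\rceil$. The values of a random member of $\Mc_{k+\ell}$ at any $k+s$ points are uniform. So by \eqref{eq:binom},
\[
\Ex\,W_{k+s}(u)=\overline W_{k+s}\le(O(1)/\ln p)^{\Lambda}=o(1).
\]
Thus almost all these words have $d(u,\RS_{n,k})>n-k-s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
If $\rho\le\Lambda/3$, use Corollary~\ref{cor:rank}. So let $\rho>\Lambda/3$. Choose a constant $0<\eps'\le\min\{\eps/2,1/5\}$ so small that deleting at most $\eps'n$ points of $D$ decreases $\Lambda$ by at most $\Lambda/4$. After such a deletion, \eqref{eq:H} holds with $\eps/2$.

If $u$ is not $\eps'$-rational, then \eqref{eq:Wgen}, with $\eps'$ in place of $\eps$, shows that $W_{k+s}(u)>0$ for $s=\lceil n/\ln^2p\rceil$.

If $u$ is $\eps'$-rational, delete its exceptional points one at a time. At the end the rank is at most $\lceil\eps'\Lambda\rceil\le\lfloor\Lambda/4\rfloor$. Deleting a point $a$ lowers the rank by at most $1$, because an identity on the smaller set can be multiplied by $x-a$. So at some stage the rank is exactly $\lfloor\Lambda/4\rfloor$. Corollary~\ref{cor:rank} applies to this restriction of $u$. It gives a codeword with at least $k+\sigma(\lfloor\Lambda/4\rfloor)\ge k+n/\ln^2p$ agreements.

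For the last assertion we may assume $\rho\ge s$. The inequality just proved then forces $\sigma(\rho)<s$, while $\sigma(\rho)=(1-o(1))\rho$.
\end{proof}

The first two theorems combine into a statement that involves only the degree.

\begin{cor}
Assume \eqref{eq:H}. Every word with $k+2n/\ln^2p\le\deg u\le(1-\eps)n$ is binomial up to $k+n/\ln^2p$.
\end{cor}

\begin{proof}
If $\deg u\le k+\Lambda/2$, use Theorem~\ref{thm:degree}(a). Otherwise $u$ is not $(\eps/3)$-rational. Indeed, $Bu-A$ would be a nonzero polynomial of degree at most $(1-\eps+o(1))n$ with at least $(1-\eps/3)n$ zeros. Now use Theorem~\ref{thm:general} with $\eps/3$.
\end{proof}

\section{Conclusion}

For Reed-Solomon codes of constant rate on dense subsets of a prime field, we obtained the distance distribution up to agreement $k+n/\ln^2p$ for every word that is not $\eps$-rational. For words of prescribed degree we reached half of the counting threshold $\Lambda$ in the worst case, and the full threshold for almost all words. We also showed that words near the covering radius have small rank.

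Three questions remain. The first is whether Theorem~\ref{thm:general} holds with $r-k$ of order $\Lambda$; a bound $e^{-cp}$ in Theorem~\ref{thm:exp}, for $s$ up to a small multiple of $\Lambda$, would suffice. The second is whether Theorem~\ref{thm:degree}(a) extends to $\ell\le(1-o(1))\Lambda$. The third is what happens in small characteristic, where Lemma~\ref{lem:ode} does not apply.

\end{document}
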